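# Turn-by-Turn Mean Field Type Games: Two-Team Equilibria without Absolute Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted, discrete-time Mean Field Type Games (MFTGs) in which the teams move one at a time in random order, have decoupled dynamics, and may relocate their agents anywhere at a Lipschitz transport cost. The existence theorem of Lambrecht and Laurière requires the transition laws of the mean fields to be absolutely continuous with respect to a single measure. On a torus, this excludes every noise that displaces the agents only slightly. We replace this requirement with weak continuity and a tie-breaking condition on the team-specific common noises. Both hold on the torus, with quadratic cost, for suitable arbitrarily small noises. For two teams, we prove under these conditions that a stationary Markov perfect equilibrium without team-level randomization exists. We also show that such equilibria are the limits of stationary approximate perfect equilibria of large finite teams. Finally, we construct a three-team game that satisfies the same conditions and has no stationary Nash equilibrium for some initial law.

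## 1. Introduction

Fleets, crowds and other large groups often coordinate internally while competing with one another. Mean Field Type Games (MFTGs) [7] model each group as a continuum of agents directed by a central player. In discrete time, such a game can be lifted to a Markov game whose state is the profile of the teams' distributions, as is done for mean field control in [4].

Lambrecht and Laurière [12] carried out this lifting on compact state spaces, with a global common noise and team-specific common noises. Using a theorem of Dufour and Prieto-Rumeau [8], they obtained stationary Nash equilibria under continuity assumptions, provided the lifted transition laws are *dominated*, that is, absolutely continuous with respect to one probability measure. In their example, teams take turns moving on a finite ring, and a team-specific noise resamples a fraction of the agents.

We ask what happens when the teams take turns on a continuous space and the noise only nudges the agents. Such a noise is never dominated, and neither is resampling on an uncountable space (Proposition 8.3). Does a stationary equilibrium still exist?

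General Markov game theory does not settle this question. The existence theorems of [8, 9, 11] assume domination. Levy [14] showed that without it, even games of perfect information may have no stationary equilibrium. The positive results that we know of for non-dominated general-sum games use a linear-quadratic structure or an order on the states. The closest in spirit is the work of Balbus, Jaśkiewicz and Nowak [1] on one-dimensional intergenerational games. There, monotone strategies form a compact set, and an atomless noise avoids their jumps. Here the state is infinite-dimensional, and optimal transport plans take the place of monotone functions.

Two of our ingredients have clear antecedents. Duggan and Kalandrakis [10] used shocks to make optimal choices almost surely unique, in a bargaining model with smooth transition densities. Pinzi and Savaré [17] and Beiglböck, Pammer and Schrott [2] constructed laws of random measures for which optimal transport has unique solutions. Proposition 8.1 is a variant of their results, proved by the same differentiability idea. The new ingredient is an a priori estimate for two teams (Proposition 6.1), which provides the compactness usually obtained from domination.

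Infinite-dimensional common noises have also been used to restore uniqueness in mean field games [5, 6]. Approximate equilibria for finite teams are derived from finite-state MFTGs in [18]. The converse problem of closed-loop convergence is studied for mean field games with common noise in [13], where the limits are weak equilibria.

All our results concern the turn-by-turn games of Definition 4.1, which have decoupled dynamics and a transport cost.

1. For two teams with weakly continuous, tie-breaking noises, we prove the **existence of a pure stationary perfect equilibrium** (Theorem 4.6). The interaction costs are arbitrary continuous functions.
2. Under the same assumptions, we prove **convergence from and to finite teams** for stationary approximate perfect equilibria (Theorem 4.7).
3. We show that these assumptions **do not suffice for three teams** (Theorem 4.8).
4. We verify the assumptions on the torus, with quadratic cost and **arbitrarily small noises** (Corollary 8.2).

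Section 2 explains the argument informally and Section 3 fixes notation. Section 4 defines the model and states the theorems. Section 5 studies the one-step problem of a central player. Section 6 proves existence, Section 7 treats finite teams, and Section 8 contains the example and the counterexample.

## 2. Intuition: Two Crowds on a Torus

Two crowds live on a torus. At each step a coin selects one of them, whose agents move to destinations of their choice at a quadratic cost. Every agent then receives a small individual kick, and each crowd is displaced by its own small random vector field.

For a fixed point argument, we need the continuation value of team 1 to be equicontinuous in both mean fields. Its dependence on team 1's own mean field is harmless: since moving has a Lipschitz cost, the value can be replaced by a Lipschitz envelope without losing any optimal move.

Now perturb the mean field of team 2, and let team 1 play as if nothing had happened. The cost of team 1 then changes only through the reaction of team 2 *to its own position*. Whatever team 2 is optimizing, this reaction solves a transport problem from a fixed compact family. The noise of team 2 avoids the discontinuities of the reaction. It can do so because it is independent of the noise of team 1, which determines where these discontinuities lie.

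With three teams the argument breaks down, since a third team may react sharply to a small perturbation of the second.

## 3. Notation and Terminology

We write $[m]=\{1,\dots,m\}$, underline profiles, and use the superscript $-i$ to omit team $i$. All distances are denoted by $d$. Products carry the sum of the distances. For a compact metric space $K$, the set $\mathcal P(K)$ of probability measures carries the 1-Wasserstein distance, and $C(K)$ carries the supremum norm. We write $\langle f,\mu\rangle=\int f\,d\mu$, and $f_\#\mu$ for a push-forward.

We use two standard facts.

* A correspondence with closed graph and nonempty values in a compact metric space has a Borel selection. Its diameter is upper semicontinuous, so the set where it is single-valued is Borel.
* For each compact metric space $K$, there are numbers $r_N\to0$ such that any independent $K$-valued variables $X_1,\dots,X_N$ satisfy
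$$\mathbb E\,d\Big(\frac1N\sum_k\delta_{X_k},\ \frac1N\sum_k\mathcal L(X_k)\Big)\le r_N. \tag{1}$$
This follows from a variance bound on a finite net of 1-Lipschitz test functions.

**Lemma 3.1 (Blackwell–Dubins [3]).** *There is a measurable map $\varrho:\mathcal P(K)\times[0,1]\to K$ such that, for each $\nu\in\mathcal P(K)$ and for $V$ uniform on $[0,1]$, the variable $\varrho(\nu,V)$ has law $\nu$ and $\varrho(\cdot,V)$ is almost surely continuous at $\nu$.*

## 4. Definition of the Model and Problem

### 4.1 Elements of the game

As in [12], $\hat a^i_n$ is the law of the state–action pair $(X^i_n,\alpha^i_n)$ of team $i$ given the common information, and $\mu^i_n$ is its first marginal. We write $\theta\hat a$ for the second marginal of $\hat a$.

**Definition 4.1.** A *transport game* is an MFTG with $m$ teams, a discount factor $\gamma\in(0,1)$, and the following elements.

* **Spaces.** The states and the actions of team $i$ lie in the same compact metric space $\mathsf X^i$. An action is a destination.
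* **Noises.** The global common noise is a pair $(I,Z)$, with $I\in[m]$ and $\mathbb P(I=i)=p_i>0$. Team $i$ has a team-specific common noise $\varepsilon^{0,i}$ and an idiosyncratic noise $\varepsilon^i$. The variables $I$, $Z$, $\varepsilon^{0,i}$, $\varepsilon^i$, for $i\in[m]$, are mutually independent and i.i.d. over time.
* **Dynamics.** Let $(Y^i_n,c^i_n)=(\alpha^i_n,\theta\hat a^i_n)$ if $I_{n+1}=i$, and $(Y^i_n,c^i_n)=(X^i_n,\mu^i_n)$ otherwise. For a Borel *shock* $\Phi^i$,
$$X^i_{n+1}=\Phi^i\big(Y^i_n,c^i_n,\varepsilon^i_{n+1},Z_{n+1},\varepsilon^{0,i}_{n+1}\big).$$
* **Costs.** The one-stage cost is $\ell^i(X^i_n,\alpha^i_n)+g^i(\mu^i_n,\hat a^{-i}_n)$, where $\ell^i$ is $L$-Lipschitz and $g^i$ is continuous.

As in the example of [12], actions are chosen before the turn is drawn. Charging $\ell^i$ only for executed moves amounts to multiplying it by $p_i$. All discounted costs are bounded by $B=\max_i(\|\ell^i\|+\|g^i\|)/(1-\gamma)$.

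### 4.2 The lifted game and finite teams

Let $S^i=\mathcal P(\mathsf X^i)$ and $S=\prod_iS^i$. Let $U^i(\mu)$ be the set of $\hat a\in\mathcal P(\mathsf X^i\times\mathsf X^i)$ with first marginal $\mu$. Let $H^i(c,z,e)$ be the law of $\Phi^i(Y,c,\varepsilon^i,z,e)$ when $Y\sim c$ is independent of $\varepsilon^i$. Finally, let $Q^i(\cdot\mid c,z)\in\mathcal P(S^i)$ be the law of $H^i(c,z,\varepsilon^{0,i})$.

We also consider teams of $N$ agents with independent idiosyncratic noises, in which laws are replaced by empirical measures. Let $S^i_N\subset S^i$ and $U^i_N(\mu)\subset U^i(\mu)$ consist of the empirical measures of $N$ points, and let $S_N=\prod_iS_N^i$. For $c\in S^i_N$, let $Q^i_N(\cdot\mid c,z)$ be the law of the empirical measure after the shock. Conditioning on $\varepsilon^{0,i}$ in (1) gives
$$d\big(Q^i_N(\cdot\mid c,z),Q^i(\cdot\mid c,z)\big)\le r_N. \tag{2}$$
The value $N=\infty$ denotes the MFTG, and we then omit the subscript.

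Let $V^1,\dots,V^m$ be independent uniform variables, independent of $Z$. Set
$$\Xi^i_N(c^i)=\varrho\big(Q^i_N(\cdot\mid c^i,Z),V^i\big),\qquad \Xi_N(\underline c)=\big(\Xi^i_N(c^i)\big)_{i\in[m]}.$$
The *lifted game of size $N$* has state $\underline\mu\in S_N$. Player $i$ chooses $\hat a^i\in U^i_N(\mu^i)$ and pays $\langle\ell^i,\hat a^i\rangle+g^i(\mu^i,\hat a^{-i})$. With probability $p_i$, the next state is distributed as $\Xi_N(\theta\hat a^i,\mu^{-i})$.

### 4.3 Value functions and equilibrium

A *stationary strategy* is a Borel map $\underline\mu\mapsto\pi^i(\underline\mu)\in\mathcal P(U^i_N(\mu^i))$. It is *pure* if its values are Dirac masses, and we then identify it with a map into actions. For a stationary profile, let $v^i(\underline\mu)$ be the expected discounted cost of team $i$ from $\underline\mu$. Its *continuation value* is $W^i(\underline c)=\mathbb E\,v^i(\Xi_N(\underline c))$.

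**Definition 4.2.** A stationary profile is *$\epsilon$-perfect* if, from every initial state, no player can lower its cost by more than $\epsilon$ with a randomized, history-dependent deviation. It is a *perfect equilibrium* if this holds with $\epsilon=0$.

By [12, Section 6], stationary profiles of the lifted game with $N=\infty$ correspond to stationary closed-loop profiles of the MFTG, with the same costs and the same gains from Markov deviations. A perfect equilibrium therefore gives a Nash equilibrium in the sense of [12] for every initial law. A pure strategy uses no team-level randomization.

### 4.4 Assumptions and main results

For $w\in C(S^i)$ and $\mu\in S^i$, define the set of *replies*
$$R^i(w,\mu)=\operatorname*{argmin}_{\hat a\in U^i(\mu)}\big\{\langle\ell^i,\hat a\rangle+w(\theta\hat a)\big\}.$$

**Definition 4.3.** A law $\Lambda\in\mathcal P(S^i)$ is *tie-breaking* if, for every $w\in C(S^i)$, the set $R^i(w,\mu)$ is a singleton for $\Lambda$-almost every $\mu$.

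**Assumption 4.4 (Weak continuity).** For all $i$ and $z$, the map $c\mapsto Q^i(\cdot\mid c,z)$ is weakly continuous.

**Assumption 4.5 (Tie-breaking).** For all $i$, $c$ and $z$, the law $Q^i(\cdot\mid c,z)$ is tie-breaking.

**Theorem 4.6.** *Every two-team transport game satisfying Assumptions 4.4 and 4.5 has a pure stationary perfect equilibrium. Moreover, in each stationary perfect equilibrium of such a game, the central players almost surely do not randomize after time $0$.*

**Theorem 4.7.** *Consider a two-team transport game satisfying Assumptions 4.4 and 4.5.*

*(i) Let $\pi_k$ be stationary $\epsilon_k$-perfect profiles for teams of size $N_k$, with continuation values $W^i_k$. Suppose that $N_k\to\infty$ and $\epsilon_k\to0$. Then the MFTG has a pure stationary perfect equilibrium $\beta$, with continuation values $W^i$, such that along a subsequence*
$$\sup_{S_{N_k}}|W^i_k-W^i|\to0.$$
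*Along this subsequence, $\pi^i_k(\underline\mu_k)\to\delta_{\beta^i(\underline\mu)}$ whenever $\underline\mu_k\to\underline\mu\in D$, where $D$ is a Borel set with $\mathbb P(\Xi(\underline c)\in D)=1$ for all $\underline c$.*

*(ii) Let $\beta$ be a pure stationary perfect equilibrium of the MFTG. In teams of size $N$, let each agent of team $i$ draw its destination independently from $\beta^i(\underline\mu)$ conditioned on its own position. This profile is $\epsilon_N$-perfect with $\epsilon_N\to0$, and its continuation values converge uniformly to those of $\beta$.*

**Theorem 4.8.** *For every $\gamma\in(0,1)$, there are a three-team transport game on the circle, with quadratic transport costs and satisfying Assumptions 4.4 and 4.5, and an initial law for which no stationary Nash equilibrium exists.*

Assumption 4.4 is used only through the following consequence of (2) and Lemma 3.1. For each $c\in S^i$, each value of $Z$, and almost every value of $V^i$,
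$$\Xi^i_{N_k}(c_k)\to\Xi^i(c)\quad\text{whenever } N_k\to\infty,\ c_k\in S^i_{N_k},\ c_k\to c. \tag{3}$$
Here and below, a sequence $N_k\to\infty$ may take the value $\infty$.

## 5. The One-Step Problem

We first fix a team and drop its index. Let $C(\mu,c)$ be the optimal transport cost from $\mu$ to $c$ for $\ell$. By the gluing lemma, $C$ is $L$-Lipschitz in each argument. For a bounded function $h$ on $S_N$ and $\mu\in S_N$, set
$$u_N(h,\mu)=\inf_{\hat a\in U_N(\mu)}\{\langle\ell,\hat a\rangle+h(\theta\hat a)\}=\inf_{c\in S_N}\{C(\mu,c)+h(c)\}. \tag{4}$$
For finite $N$, the second equality follows from Birkhoff's theorem, by which some optimal plan between two $N$-point empirical measures is a permutation.

For $w\in C(S)$ and $\hat a\in U(\mu)$, define the *excess*
$$e(w,\hat a)=\langle\ell,\hat a\rangle+w(\theta\hat a)-u(w,\mu)\ge0.$$
It is jointly continuous, 2-Lipschitz in $w$, and unchanged when a constant is added to $w$. It vanishes exactly on replies, so $R$ has closed graph. The values of $R$ are nonempty by compactness.

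Three lemmas prepare the proof of Theorem 4.6. They are proved in Appendix A. The first says that a unique reply is stable.

**Lemma 5.1.** *Let $w_k\to w$ in $C(S)$, let $\mu_k\to\mu$, and suppose that $R(w,\mu)=\{\hat a\}$. If $\nu_k\in\mathcal P(U(\mu_k))$ and $\int e(w_k,\cdot)\,d\nu_k\to0$, then $\nu_k\to\delta_{\hat a}$.*

The second says that a player always behaves as if its continuation value were Lipschitz in its own mean field. For $h$ bounded on $S_N$, define
$$E_Nh(c)=\inf_{c'\in S_N}\{h(c')+L\,d(c,c')\},\qquad c\in S.$$

**Lemma 5.2.** *The function $E_Nh$ is $L$-Lipschitz, and $E_N$ is nonexpansive for the supremum norm. For $\mu\in S_N$ and $\hat a\in U_N(\mu)$,*
$$e(E_Nh,\hat a)\le\langle\ell,\hat a\rangle+h(\theta\hat a)-u_N(h,\mu).$$

We now restore the indices. Until the end of Section 7, $m=2$ and $\{i,j\}=\{1,2\}$. A function attached to team $i$ is written with that team's variable first, and $E_N$ acts on this variable.

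For a stationary strategy $\pi^j$ and a bounded Borel function $W$ on $S_N$, let
$$q^i[\pi^j]W(\underline\mu,\hat a)=\langle\ell^i,\hat a\rangle+\gamma p_iW(\theta\hat a,\mu^j)+\int\big[g^i(\mu^i,\hat b)+\gamma p_jW(\mu^i,\theta\hat b)\big]\pi^j(\underline\mu)(d\hat b).$$
Its infimum over $\hat a\in U^i_N(\mu^i)$ is
$$\mathcal B^i_N[\pi^j]W(\underline\mu)=u^i_N\big(\gamma p_iW(\cdot,\mu^j),\mu^i\big)+\int\big[g^i(\mu^i,\hat b)+\gamma p_jW(\mu^i,\theta\hat b)\big]\pi^j(\underline\mu)(d\hat b). \tag{5}$$
The operator $\mathcal B^i_N[\pi^j]$ is $\gamma$-Lipschitz for the supremum norm.

**Lemma 5.3.** *Let $\pi$ be a stationary profile of the game of size $N$, with costs $v^i$ and continuation values $W^i$.*

*(i) Suppose that $\pi$ is $\epsilon$-perfect, and let $w^i=E_N(\gamma p_iW^i)$. Then, at every state,*
$$|v^i-\mathcal B^i_N[\pi^j]W^i|\le\epsilon,\qquad\int e^i\big(w^i(\cdot,\mu^j),\hat a\big)\,\pi^i(\underline\mu)(d\hat a)\le\epsilon.$$

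*(ii) Let $\tilde v^i$ be bounded and Borel, and let $\tilde W^i=\mathbb E\,\tilde v^i(\Xi_N(\cdot))$. Suppose that, for both teams and at every state,*
$$\int q^i[\pi^j]\tilde W^i\,d\pi^i-\delta\le\tilde v^i\le\mathcal B^i_N[\pi^j]\tilde W^i+\delta.$$
*Then $\|v^i-\tilde v^i\|\le\delta/(1-\gamma)$ and $\pi$ is $2\delta/(1-\gamma)$-perfect.*

## 6. Proof of the Main Result

Assumptions 4.4 and 4.5 are in force in this section and the next.

### 6.1 An a priori estimate

For $n\ge1$, let $\mathcal C^i_n$ be the class of functions $W$, defined on some $S_N$ with $n\le N\le\infty$, for which there exist a Borel function $v$ with $|v|\le B$ and a stationary strategy $\pi^j$ such that:

**(a)** $W=\mathbb E\,v(\Xi_N(\cdot))$ and $|v-\mathcal B^i_N[\pi^j]W|\le1/n$;

**(b)** for each $\mu^i\in S^i_N$, there is an $L$-Lipschitz function $w$ on $S^j$ such that $\int e^j(w,\cdot)\,d\pi^j(\underline\mu)\le1/n$ for all $\mu^j\in S^j_N$.

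Condition (b) imposes no regularity on the way $\pi^j$ depends on $\mu^i$. With the convention $\sup\emptyset=0$, set
$$\omega^i_n(\delta)=\sup\big\{|W(c^i,c^j)-W(c^i,\tilde c^j)|:\ W\in\mathcal C^i_n,\ d(c^j,\tilde c^j)\le\delta\big\}.$$
This quantity is nonincreasing in $n$ and nondecreasing in $\delta$.

**Proposition 6.1.** *We have $\inf_{n\ge1,\ \delta>0}\omega^i_n(\delta)=0$.*

*Proof.* Call the infimum $\omega_*$, so that $\omega_*=\lim_k\omega^i_k(1/k)\le2B$. Suppose that $\omega_*>0$. Choose $W_k\in\mathcal C^i_k$, with associated $N_k,v_k,\pi^j_k$, and points such that
$$d(c^j_k,\tilde c^j_k)\le1/k,\qquad|W_k(c^i_k,c^j_k)-W_k(c^i_k,\tilde c^j_k)|\to\omega_*.$$
Along a subsequence, $c^j_k$ and $\tilde c^j_k$ converge to some $c$. Put
$$\mu^i_k=\Xi^i_{N_k}(c^i_k),\qquad\mu^j_k=\Xi^j_{N_k}(c^j_k),\qquad\tilde\mu^j_k=\Xi^j_{N_k}(\tilde c^j_k),$$
and $\Delta_k=|v_k(\mu^i_k,\mu^j_k)-v_k(\mu^i_k,\tilde\mu^j_k)|\le2B$. By (a), $\omega_*\le\limsup_k\mathbb E\Delta_k$.

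Fix $(Z,V^i)$ outside a null set. The measures $\mu^i_k$ are now deterministic, so (b) gives $L$-Lipschitz functions $w_k$ that do not depend on $V^j$. Normalize them to vanish at a fixed point. By the Arzelà–Ascoli theorem, there is a subsequence along which $w_k$ converges uniformly to some $w$, and $\int_0^1\Delta_k\,dV^j$ converges to its upper limit. This subsequence may depend on $(Z,V^i)$.

For almost every $V^j$, both $\mu^j_k$ and $\tilde\mu^j_k$ converge to $\Xi^j(c)$ by (3), and $R^j(w,\Xi^j(c))$ is a singleton $\{\hat b\}$ by Assumption 4.5. Let $\nu_k$ and $\tilde\nu_k$ be the values of $\pi^j_k$ at $(\mu^i_k,\mu^j_k)$ and $(\mu^i_k,\tilde\mu^j_k)$. By Lemma 5.1, both converge to $\delta_{\hat b}$.

Fix $n$ and $\delta>0$, and compare the terms of (5) at the two states, for large $k$.

* The terms $u^i_{N_k}$ differ by at most $\gamma p_i\omega^i_n(\delta)$, since $d(\mu^j_k,\tilde\mu^j_k)\le\delta$.
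* The integrals of $g^i$ differ by $o(1)$, by uniform continuity.
* The remaining integrals differ by at most $\gamma p_j\omega^i_n(\delta)+2B\,(\nu_k\otimes\tilde\nu_k)\{d>\delta\}$, and the last term tends to zero.

By (a), $\limsup_k\Delta_k\le\gamma\omega^i_n(\delta)$ along the subsequence. Since $n$ and $\delta$ are arbitrary, this upper limit is at most $\gamma\omega_*$. Fatou's lemma in $V^j$ and the choice of the subsequence give
$$\limsup_k\int_0^1\Delta_k\,dV^j\le\gamma\omega_*$$
for the whole sequence. Fatou's lemma in $(Z,V^i)$ now yields $\omega_*\le\gamma\omega_*$, a contradiction. ∎

### 6.2 The fixed point

Let $w\in C(S)$ be attached to team $j$. Let $\beta_w$ be a Borel selection of $\underline\mu\mapsto R^j(w(\cdot,\mu^i),\mu^j)$, and let $D^j_w$ be the Borel set where this correspondence is single-valued. Conditioning on $(Z,V^i)$ and using Assumption 4.5, we get
$$\mathbb P\big(\Xi(\underline c)\in D^j_w\big)=1\quad\text{for every }\underline c\in S. \tag{6}$$
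For $W\in C(S)$, the function
$$T^i_wW(\underline c)=\mathbb E\,\mathcal B^i[\beta_w]W(\Xi(\underline c))$$
therefore does not depend on the selection.

**Lemma 6.2.** *Let $w,W\in C(S)$, let $N_k\to\infty$, and let $\underline c_k\in S_{N_k}$ converge to $\underline c$. Let $\pi^j_k$ be stationary strategies of the games of size $N_k$ such that*
$$\sup_{\underline\mu\in S_{N_k}}\int e^j\big(w(\cdot,\mu^i),\hat b\big)\,\pi^j_k(\underline\mu)(d\hat b)\to0. \tag{7}$$
*Then $\mathbb E\,\mathcal B^i_{N_k}[\pi^j_k]W(\Xi_{N_k}(\underline c_k))\to T^i_wW(\underline c)$.*

*Proof.* By (3) and (6), almost surely $\underline\mu_k=\Xi_{N_k}(\underline c_k)$ converges to $\underline\mu=\Xi(\underline c)\in D^j_w$. Lemma 5.1, applied to the functions $w(\cdot,\mu^i_k)$, gives $\pi^j_k(\underline\mu_k)\to\delta_{\beta_w(\underline\mu)}$. So the integral in (5) converges. The first term of (5) converges by (4), because $C^i$ and $W$ are uniformly continuous and $S^i_N\to S^i$ in Hausdorff distance. Dominated convergence completes the proof. ∎

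*Proof of Theorem 4.6.* We proceed in four steps.

**Step 1, values of best responses.** Let $w_k\to w$ in $C(S)$ and $\underline c_k\to\underline c$. The strategies $\beta_{w_k}$ satisfy (7) with $N_k=\infty$, since their excess for $w$ is at most $2\|w_k-w\|$. Hence $T^i_{w_k}W(\underline c_k)\to T^i_wW(\underline c)$. As $S$ is compact, $T^i_wW$ belongs to $C(S)$ and depends continuously on $w$ in the supremum norm.

The map $T^i_w$ is a $\gamma$-contraction of $C(S)$ that preserves the ball of radius $B$. Its fixed point $W^i[w]$ is continuous in $w$, because
$$(1-\gamma)\,\|W^i[w_k]-W^i[w]\|\le\|T^i_{w_k}W^i[w]-T^i_wW^i[w]\|.$$

**Step 2, a compact invariant set.** Let $\omega^i=\inf_n\omega^i_n$. By Proposition 6.1, $\omega^i(\delta)\to0$ as $\delta\to0$. Let $\mathcal K^i$ be the set of functions on $S$ that are bounded by $B$, are $L$-Lipschitz in $c^i$, and have modulus of continuity $\omega^i$ in $c^j$. It is a nonempty, convex and compact subset of $C(S)$. Define the continuous map
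$$\Psi^i(w)=E\big(\gamma p_iW^i[w]\big).$$

If $w\in\mathcal K^j$, then $W^i[w]\in\mathcal C^i_n$ for all $n$, with $\pi^j=\beta_w$ and $v=\mathcal B^i[\beta_w]W^i[w]$. So $W^i[w]$ has modulus $\omega^i$ in $c^j$. The envelope $E$ preserves this modulus, being nonexpansive, and it preserves the bound $B$. Thus $\Psi^i(\mathcal K^j)\subset\mathcal K^i$. Schauder's theorem gives a pair with
$$w^1=\Psi^1(w^2),\qquad w^2=\Psi^2(w^1). \tag{8}$$

**Step 3, from a solution of (8) to an equilibrium.** Let $(w^1,w^2)\in C(S)^2$ be any solution of (8), and put $W^i=W^i[w^j]$. Choose a Borel selection
$$\beta^i(\underline\mu)\in R^i\big(\gamma p_iW^i(\cdot,\mu^j),\mu^i\big).$$
By Lemma 5.2, $\beta^i$ is also a selection of $R^i(w^i(\cdot,\mu^j),\mu^i)$. Set $\tilde v^i=\mathcal B^i[\beta^j]W^i$. Then $\mathbb E\,\tilde v^i(\Xi(\cdot))=T^i_{w^j}W^i=W^i$, and $\beta^i$ attains the infimum defining $\tilde v^i$. By Lemma 5.3(ii) with $\delta=0$, the profile $\beta$ is a pure perfect equilibrium with continuation values $W^i$.

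**Step 4, absence of randomization.** In any stationary perfect equilibrium, Lemma 5.3(i) shows that $\pi^i(\underline\mu)$ is carried by $R^i(w^i(\cdot,\mu^j),\mu^i)$, where $w^i(\cdot,\mu^j)$ is Lipschitz. Conditioning on $(Z,V^j)$ and using Assumption 4.5, we find that $\pi^i(\Xi(\underline c))$ is almost surely a Dirac mass, for every $\underline c$. The law of the state at any time $n\ge1$ is a mixture of the laws of the variables $\Xi(\underline c)$. ∎

## 7. Relations Between the Finite and Infinite Games

Proposition 6.1 is uniform in the size of the teams, so it also controls the passage to the limit.

*Proof of Theorem 4.7.* The first two steps prove (i) and the third proves (ii).

**Step 1, compactness.** By Lemma 5.3(i), for each $n$ we have $W^i_k\in\mathcal C^i_n$ for all large $k$. Consider $w^i_k=E_{N_k}(\gamma p_iW^i_k)$ on $S^i\times S^j_{N_k}$. Extend it to $S$ by replacing $c^j$ with a nearest point of $S^j_{N_k}$.

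These functions are uniformly bounded and $L$-Lipschitz in $c^i$. By Proposition 6.1, for every $\epsilon>0$ there is $\delta>0$ such that, for all large $k$, their oscillation on sets of diameter $\delta$ is at most $\epsilon$. The diagonal argument of the Arzelà–Ascoli theorem gives a subsequence along which $w^i_k$ converges uniformly to some $w^i\in C(S)$, for both teams.

**Step 2, identification of the limit.** By Lemma 5.3(i), the strategies $\pi^j_k$ satisfy (7) with $w=w^j$. Put $W^i=W^i[w^j]$. Lemma 6.2 and the compactness of $S$ give
$$\delta_k:=\sup_{\underline c\in S_{N_k}}\big|\mathbb E\,\mathcal B^i_{N_k}[\pi^j_k]W^i(\Xi_{N_k}(\underline c))-W^i(\underline c)\big|\to0.$$
With suprema over $S_{N_k}$, Lemma 5.3(i) also gives
$$\sup\big|v^i_k-\mathcal B^i_{N_k}[\pi^j_k]W^i\big|\le\epsilon_k+\gamma\sup|W^i_k-W^i|.$$
Taking expectations, we obtain $(1-\gamma)\sup|W^i_k-W^i|\le\epsilon_k+\delta_k\to0$.

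Since $W^i$ is continuous and $S^i_{N_k}\to S^i$, it follows that $w^i=E(\gamma p_iW^i)$. Thus (8) holds, and Step 3 of the previous proof provides $\beta$. Let $D=D^1_{w^1}\cap D^2_{w^2}$. The remaining claims of (i) follow from (6) and Lemma 5.1.

**Step 3, approximate equilibria.** Let $\beta$ be a pure stationary perfect equilibrium, with costs $v^i$ and continuation values $W^i$. Steps 1 and 2 apply to the constant sequence $N_k=\infty$, $\pi_k=\beta$. They show that $W^i$ is continuous and that $\beta$ is continuous at every point of $D$. Hence $v^i=\mathcal B^i[\beta^j]W^i$ is continuous at every point of $D$. By (3), dominated convergence and compactness,
$$\sup_{\underline c\in S_N}\big|\mathbb E\,v^i(\Xi_N(\underline c))-W^i(\underline c)\big|\to0. \tag{9}$$

Let $\pi_N$ be the sampled profile. At $\underline\mu\in S_N$, the position–destination pairs of the agents of team $i$ are independent, with average law $\beta^i(\underline\mu)$. By (1), their empirical measure is within $r_N$ of $\beta^i(\underline\mu)$ in mean.

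We have $v^i(\underline\mu)\le q^i[\beta^j]W^i(\underline\mu,\hat a)$ for every $\hat a\in U^i(\mu^i)\supset U^i_N(\mu^i)$, with equality at $\hat a=\beta^i(\underline\mu)$. By (9) and the uniform continuity of $\ell^i$, $g^i$ and $W^i$, the hypothesis of Lemma 5.3(ii) holds for $\pi_N$, with $\tilde v^i=v^i|_{S_N}$ and some $\delta=\delta_N\to0$. That lemma and (9) prove (ii). ∎

## 8. Examples

### 8.1 Small noise on the torus

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\ell(x,a)=\kappa\operatorname{dist}(x,a)^2$, with $\kappa>0$. A *displacement field* is a random series $\xi=\sum_{k\ge0}\zeta_k\xi_k$ such that:

* the deterministic fields $\xi_k$ span a dense subspace of $C^1(\mathbb T^d;\mathbb R^d)$;
* the real variables $\zeta_k$ are independent and have atomless laws;
* the series converges almost surely in $C^1$.

Nondegenerate smooth Gaussian Fourier series are displacement fields. So are Fourier series with coefficients uniform on rapidly shrinking intervals, and these can be made uniformly as small as we wish.

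**Proposition 8.1.** *Let $\rho\in\mathcal P(\mathbb T^d)$ have a density, and let $\xi$ be a displacement field. Then $\mu=(\mathrm{id}+\xi)_\#\rho$ almost surely has a density, and its law is tie-breaking for $\ell$. Almost surely, every reply at $\mu$ is induced by a map.*

The proof is in Appendix B. Now consider the shock
$$X^i_{n+1}=\tilde Y+\xi^i_{n+1}(\tilde Y),\qquad\tilde Y=G^i(Y^i_n,c^i_n,Z_{n+1})+\varepsilon^i_{n+1}. \tag{10}$$
Here $G^i$ is Borel and jointly continuous in its first two arguments, the idiosyncratic noise $\varepsilon^i$ has a density, and the team-specific noise $\xi^i$ is a displacement field.

**Corollary 8.2.** *The conclusions of Theorems 4.6 and 4.7 hold for every two-team transport game on $\mathbb T^d$ with quadratic transport costs and shocks (10). In the equilibrium of Theorem 4.6, after time $0$, each agent's destination is almost surely a function of its position and the two mean fields.*

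*Proof.* For fixed values of the common noises, $H^i$ is continuous in $c$. This gives Assumption 4.4. Given $(c,z)$, the variable $\tilde Y$ has a density. Proposition 8.1 then gives Assumption 4.5 and the last claim. ∎

Take $G^i(y,c,z)=y$ and noises with $|\varepsilon^i|+\|\xi^i\|<1/4$. The next proposition, also proved in Appendix B, shows that the resulting games lie outside the scope of [12].

**Proposition 8.3.** *The transition laws of a lifted transport game with $N=\infty$ are not dominated if some team $i$ satisfies one of the following conditions.*

*(a) The space $\mathsf X^i$ has two points at distance $r>0$, and the shock displaces each agent by less than $r/2$.*

*(b) The space $\mathsf X^i$ is uncountable and, whatever the common noises, the shock leaves each agent in place with probability at least $q>0$.*

### 8.2 Three teams

We now prove Theorem 4.8. The third team never wishes to move, and its mean field stores a binary sequence that is shifted at each step. The other two teams react to that sequence. The ergodic obstruction in the last step is modeled on the deterministic example of Levy [14].

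**Step 1, tie-breaking laws.** Let $\mathsf X^i=\mathbb T$, $p_i=1/3$ and $\ell^i=\kappa\operatorname{dist}^2$ with $\kappa=\gamma/48$, so that $0\le\ell^i\le\kappa/4$. The variable $Z$ is constant. Equip $\{0,1\}^{\mathbb N}$ with the fair coin measure $\mathsf m$ and the shift $\sigma$. Put
$$\iota(y)=\sum_{k\ge0}y_k5^{-k-3}\in[0,1/100].$$
The map $(y,y')\mapsto2\iota(y)+\iota(y')$ is continuous. It is injective, since its base-5 digits lie in $\{0,1,2,3\}$.

Let $\rho$ be uniform on $[-1/100,1/100]$. Take $\xi_0=1$ and $\zeta_0=\iota(y')$ with $y'\sim\mathsf m$. For $k\ge1$, let $\xi_k$ enumerate the nonconstant sines and cosines, each minus its $\rho$-mean. Take the $\zeta_k$ independent and uniform on intervals so short that $\sum_{k\ge1}|\zeta_k|\,\|\xi_k\|_{C^1}\le1/100$.

For $h\in\mathbb R$, let $\Lambda_h$ be the law of $(\mathrm{id}+\xi+h)_\#\rho$. It is weakly continuous in $h$, and it is tie-breaking by Proposition 8.1. A sample from $\Lambda_h$ is carried by $h+[-1/20,1/20]$ and has barycenter $h+\iota(y')$.

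**Step 2, the game.** Consider the compact set of measures carried by $[-1/10,1/10]$ whose barycenter has the form $2\iota(y)+\iota(y')$. On this set, the *code* $y$ is a continuous function of the measure. By Tietze's theorem, there are $h,b\in C(S^3)$ which on this set equal $2\iota(\sigma y)$ and $y_0-\frac12$, respectively. Let
$$Q^3(\cdot\mid c)=\Lambda_{h(c)},\qquad g^3=0.$$

Choose continuous functions $\mathsf s,\mathsf t:\mathbb T\to[-1,1]$ with $\mathsf s=\pm1$ and $\mathsf t=0$ on $\pm\frac14+[-\frac1{20},\frac1{20}]$, and with $\mathsf t(0)=1$ and $\mathsf t(\frac12)=-1$. Write $s(\mu)=\langle\mathsf s,\mu\rangle$ and $t(\mu)=\langle\mathsf t,\mu\rangle$. Under $\Lambda=\frac12(\Lambda_{1/4}+\Lambda_{-1/4})$, the variable $s$ is a fair sign and $t=0$. For $i=1,2$, let
$$Q^i(d\mu\mid c)=\big(1+\tfrac12t(c)s(\mu)\big)\Lambda(d\mu),$$
and set
$$g^1=s(\mu^1)\big(t(\theta\hat a^2)-b(\mu^3)\big),\qquad g^2=-s(\mu^2)\big(t(\theta\hat a^1)-b(\mu^3)\big).$$

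Each kernel $Q^i$ comes from a shock. Using Lemma 3.1, the team-specific noise draws a measure from $Q^i(\cdot\mid c)$, and each agent draws its new position from that measure. Assumptions 4.4 and 4.5 hold.

Put $\lambda_y=\Lambda\otimes\Lambda\otimes\Lambda_{2\iota(y)}$. We give the initial profile of mean fields the law $\lambda=\int\lambda_y\,\mathsf m(dy)$.

**Step 3, equilibrium conditions.** Suppose that $\pi$ is a stationary Nash equilibrium for $\lambda$, with costs $v^i$. Team 3 has nonnegative costs and can secure zero by staying in place. Hence it stays in place at $\lambda$-almost every state. At almost every state with code $y$, the actions $\hat a^1,\hat a^2$ therefore lead to the law
$$\big[1+\tfrac16t(\theta\hat a^1)s(\mu'^1)+\tfrac16t(\theta\hat a^2)s(\mu'^2)\big]\,\lambda_{\sigma y}(d\underline\mu').$$

For $i=1,2$, let $A^i(y)=\int s(\mu^i)v^i\,d\lambda_y$. The part of team $i$'s cost that depends on its current action is
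$$\langle\ell^i,\hat a\rangle+\tfrac\gamma6A^i(\sigma y)\,t(\theta\hat a).$$
Let $r(A,\mu)$ be a Borel selection of $R(\frac\gamma6At,\mu)$, for $A\in\mathbb R$. Deviating at time $0$ only, to $r(A^i(\sigma y),\mu^i)$, cannot be profitable. Since $\Lambda$ is tie-breaking and $\mu^i$ is independent of $y$ under $\lambda$, we get
$$\pi^i(\underline\mu)=\delta_{r(A^i(\sigma y),\mu^i)}\quad\lambda\text{-almost everywhere.}$$

Sending all agents to $0$ or to $\frac12$ shows that
$$0\le u(\tfrac\gamma6At,\mu)+\tfrac\gamma6|A|\le\kappa/4. \tag{11}$$
Let $F(A)=\int t(\theta r(A,\mu))\,\Lambda(d\mu)$. By (11), $AF(A)\le-|A|+\frac1{32}$. Therefore
$$|A|\ge\tfrac14\quad\Longrightarrow\quad\operatorname{sgn}(A)F(A)\le-\tfrac78. \tag{12}$$

At $\lambda$-almost every state, $v^1$ equals
$$s(\mu^1)\Big(t\big(\theta r(A^2(\sigma y),\mu^2)\big)-y_0+\tfrac12\Big)+u\big(\tfrac\gamma6A^1(\sigma y)t,\mu^1\big)$$
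plus terms that depend only on $(\mu^2,y)$. Multiply by $s(\mu^1)$, integrate against $\lambda_y$, and use (11) together with $\kappa/4\le\frac18$. Doing the same for team 2, we obtain for $\mathsf m$-almost every $y$
$$\begin{aligned}\big|A^1(y)-F(A^2(\sigma y))+(y_0-\tfrac12)\big|&\le\tfrac18,\\ \big|A^2(y)+F(A^1(\sigma y))-(y_0-\tfrac12)\big|&\le\tfrac18.\end{aligned} \tag{13}$$

**Step 4, contradiction.** All statements in this step hold almost everywhere. Let $\{i,j\}=\{1,2\}$ and $M^i=\{y:|A^i(y)|<\frac14\}$. If $\sigma y\notin M^j$, then (12) and (13) give $|A^i(y)|\ge\frac78-\frac12-\frac18=\frac14$. So $M^i\subset\sigma^{-1}M^j$.

By (13), the values of $A^i$ at the two preimages of a sequence under $\sigma$ differ by at least $\frac34$. At most one of these preimages lies in $M^i$. Thus $\mathsf m(M^i)\le\frac12\mathsf m(M^j)$, and both sets are null.

Now (12) and (13) give
$$\operatorname{sgn}A^1(y)=-\operatorname{sgn}A^2(\sigma y),\qquad\operatorname{sgn}A^2(y)=\operatorname{sgn}A^1(\sigma y).$$
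The $\pm1$-valued function $\chi=\operatorname{sgn}A^1$ therefore satisfies $\chi=-\chi\circ\sigma^2$. It is invariant under the ergodic map $\sigma^4$, hence constant. This is impossible. ∎

## 9. Conclusion

For two teams that take turns, have decoupled dynamics and pay to relocate their agents, a team-specific noise does not have to make the lifted transitions absolutely continuous. It suffices that the noise be weakly continuous and break ties. The resulting equilibria need no team-level randomization, and they describe the stationary approximate perfect equilibria of large finite teams. With three teams, these conditions no longer guarantee existence.

Our theorem complements that of [12] and does not contain it. On a finite space with at least two points, no law is tie-breaking, because $w(c)=-\langle\ell(x,\cdot),c\rangle$ makes the agents at $x$ indifferent among all destinations.

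The noise in Section 8.2 is designed for the purpose, and we do not know whether three teams always have a stationary equilibrium under (10) with $G^i(y,c,z)=y$. We have also not treated coupled dynamics, bounds on the length of a move, or simultaneous moves. For the last of these, even domination is insufficient in general Markov games [15].

## Appendix A. Additional Details for Section 5

*Proof of Lemma 5.1.* Let $\nu$ be a weak limit point of $(\nu_k)$. It is carried by $U(\mu)$, because taking the first marginal is continuous. Since $e(w_k,\cdot)\to e(w,\cdot)$ uniformly, $\int e(w,\cdot)\,d\nu=0$. Hence $\nu$ is carried by $R(w,\mu)=\{\hat a\}$. By compactness, the whole sequence converges. ∎

*Proof of Lemma 5.2.* The first two claims are immediate from the definition of $E_N$. Since $C(\mu,\cdot)$ is $L$-Lipschitz,
$$\min_{c\in S}\{C(\mu,c)+L\,d(c,c')\}=C(\mu,c').$$
Exchanging two infima gives $u(E_Nh,\mu)=u_N(h,\mu)$. The inequality follows because $E_Nh\le h$ on $S_N$. ∎

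*Proof of Lemma 5.3.* (i) Playing $\hat a$ at time $0$ and $\pi^i$ afterwards costs $q^i[\pi^j]W^i(\underline\mu,\hat a)$. The average of this quantity under $\pi^i(\underline\mu)$ is $v^i(\underline\mu)$. Hence $0\le v^i-\mathcal B^i_N[\pi^j]W^i\le\epsilon$. This difference equals
$$\int\big[\langle\ell^i,\hat a\rangle+\gamma p_iW^i(\theta\hat a,\mu^j)\big]\pi^i(\underline\mu)(d\hat a)-u^i_N\big(\gamma p_iW^i(\cdot,\mu^j),\mu^i\big),$$
and Lemma 5.2 gives the second inequality.

(ii) Let team $i$ use any strategy against $\pi^j$, and let $f_n$ be its cost at time $n$. Conditionally on the history up to the state $\underline\mu_n$, the expectation of $f_n+\gamma\tilde v^i(\underline\mu_{n+1})$ is at least $\tilde v^i(\underline\mu_n)-\delta$. Under $\pi^i$, it is also at most $\tilde v^i(\underline\mu_n)+\delta$. Multiply by $\gamma^n$, take expectations and sum over $n$. Every strategy then costs at least $\tilde v^i-\delta/(1-\gamma)$, and $\pi^i$ costs at most $\tilde v^i+\delta/(1-\gamma)$. ∎

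## Appendix B. Verification of the Claims of Section 8.1

*Proof of Proposition 8.1.* Write $\phi=\mathrm{id}+\xi$.

**Step 1, density.** Fix $y\in\mathbb T^d$. Since the $\xi_k$ span a dense subspace of $C^1$, finitely many of the matrices $D\xi_k(y)$ span $\mathbb R^{d\times d}$. Conditionally on the other coefficients, $\det D\phi(y)$ is a nonzero polynomial in finitely many independent atomless variables. It is therefore almost surely nonzero.

By Fubini's theorem, almost surely $\det D\phi\neq0$ almost everywhere. The set $\{\det D\phi\ne0\}$ is covered by countably many open sets on which $\phi$ is a diffeomorphism. So $\mu=\phi_\#\rho$ has a density.

Every reply is an optimal transport plan between its marginals. McCann's theorem [16] states that, on a compact Riemannian manifold, an optimal plan for the squared distance is induced by a Borel map whenever its first marginal has a density. This proves the last claim.

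**Step 2, differentiability.** Fix a continuous function $w$ and an index $k$. Put $\psi_k(\tau)=u(w,(\phi+\tau\xi_k)_\#\rho)$ for $\tau\in\mathbb R$. By gluing,
$$\psi_k(\tau)=\min_{\Gamma\in U(\rho)}\Big\{\kappa\int\operatorname{dist}\big(\phi(y)+\tau\xi_k(y),a\big)^2\,\Gamma(dy,da)+w(\theta\Gamma)\Big\}.$$
For any vector $v$, the function $\tau\mapsto\operatorname{dist}(x+\tau v,a)^2-\tau^2|v|^2$ is an infimum of affine functions. So $\psi_k(\tau)-\kappa\tau^2\int|\xi_k|^2d\rho$ is concave.

Conditionally on the coefficients other than $\zeta_k$, we can thus write $\psi_k(\tau)=\bar\psi(\zeta_k+\tau)$, where $\bar\psi$ is a fixed function that is differentiable outside a countable set. Since $\zeta_k$ is atomless, almost surely every $\psi_k$ is differentiable at $0$.

**Step 3, uniqueness.** Work on the events of Steps 1 and 2, and let $\hat a\in R(w,\mu)$. It is induced by a map $x\mapsto x+b(x)$, where $b$ is Borel and $|b(x)|=\operatorname{dist}(x,x+b(x))$. Keeping the destinations fixed gives
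$$\psi_k(\tau)\le\kappa\int|b(\phi(y))-\tau\xi_k(y)|^2\rho(dy)+w(\theta\hat a),$$
with equality at $\tau=0$. Hence
$$\psi_k'(0)=-2\kappa\int b(\phi(y))\cdot\xi_k(y)\,\rho(dy)\quad\text{for all }k.$$
The left side does not depend on $\hat a$, and the $\xi_k$ span a dense subspace of the continuous vector fields. These identities determine $b\circ\phi$ up to a $\rho$-null set, and therefore determine $\hat a$. ∎

*Proof of Proposition 8.3.* (a) Let $d(x,x')=r$ and $\tau\in[0,1]$. An action with $\theta\hat a^i=\tau\delta_x+(1-\tau)\delta_{x'}$ leads, with probability at least $p_i$, to a state in which $\mu^i$ gives mass exactly $\tau$ to the open ball of center $x$ and radius $r/2$. These sets of states are disjoint for distinct $\tau$. No probability measure charges all of them.

(b) An action with $\theta\hat a^i=\delta_x$ leads, with probability at least $p_i$, to the closed set $\{\underline\mu:\mu^i(\{x\})\ge q\}$. Each state belongs to at most $1/q$ of these sets. A probability measure can therefore charge only countably many of them. ∎
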